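\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage{float}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\floatstyle{plain}
\newfloat{alg}{h}{alg}[section]
\floatname{alg}{Algorithm}

\title{The Shapley value of linearly representable games\\ without counting coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a game whose $n$ players have nonnegative integer weights, and in which the value of a coalition is an integer-valued, linear-time computable function of its total weight. Ill\'es proved that the Shapley value of a player of weight at most $2^n$ can be calculated in $O(n^3K)$ bit operations and $O(n^2K)$ space, where $K$ is the total weight of the other players. We derive this theorem from a single identity, which removes a player by absorbing it into the function. The proof uses neither probabilities nor counts of coalitions. With $K$ the total weight of all players, the same identity gives all $n$ Shapley values within the same bounds, saving a factor $\log n$ over the general bound of Ill\'es.
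\end{abstract}

\section{Introduction}
The Shapley value \cite{shapley} is defined by a sum with exponentially many terms, and its calculation is \#P-hard already for weighted voting games \cite{deng}. For games described by integer weights it is therefore natural to ask for a pseudo-polynomial algorithm, whose running time is polynomial in the number of players and the magnitude of the weights.

The classical method counts the coalitions of each size and weight. For voting games it goes back to a generating function of Cantor, used by Mann and Shapley \cite{mann}; see also the survey \cite{matsui}. Yamazaki and Matsui \cite{yamazaki} apply it to bankruptcy games. Bhagat, Kim, Muthukrishnan and Weinsberg \cite[Lemma 1 and Theorem 5]{bhagat} give a general version, with arithmetic at unit cost, which covers the games considered here. Ill\'es \cite{illes} studied all games of the form $v(S)=f(\sum_{j\in S}a_j)$ and proved the bit complexity bounds quoted in the abstract \cite[Theorem 4.2]{illes}. His proof starts from Owen's integral formula \cite{owen} and replaces the counts by probabilities, which are polynomials in the variable of integration.

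Both proofs first calculate how the weights of the coalitions are distributed, and then multiply this distribution by the marginal contributions. We show that the distribution is not needed. We write the marginal contributions into an array and remove the other players one at a time, each by a pass of additions. The array shrinks to a single cell, from which the Shapley value is read off. The multiplication stage disappears, and this stage is also the source of the extra factor $\log n$ in the bound of \cite[Theorem 5.2]{illes} for the whole game.

Evaluating a nested sum from the inside out is the standard technique of variable elimination \cite{dechter}, and our pass is the transpose of the classical counting step. Our contribution is the shorter proof, and the improved bounds, that this order of summation gives.

Sections 2 and 3 fix the notation and the model of calculation. Section 4 proves the theorem of Ill\'es, and Section 5 treats all players together. In Section 6 we reduce the space needed for one player and comment on the scope of the method.

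\section{Preliminaries}
A TU game $(N,v)$ consists of a set $N$ of $n\ge1$ players and a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. Write $N_{-i}=N\setminus\{i\}$, and $v'_i(S)=v(S\cup\{i\})-v(S)$ for $S\subseteq N_{-i}$. The Shapley value of player $i$ is
\begin{equation}
Sh(i)=\frac1{n!}\sum_{S\subseteq N_{-i}}|S|!\,(n-1-|S|)!\;v'_i(S).
\label{eq:shapley}
\end{equation}

As in \cite{illes}, time is measured in bit operations and space in bits. Results are exact fractions. Besides school arithmetic we use Karatsuba's method \cite{karatsuba}, which multiplies two $\ell$-bit integers in time $O(\ell^{1.59})$. It is needed only when some weights are zero (Remarks \ref{rem:school} and \ref{rem:all}).

\section{Linearly representable games}
\begin{defi}[\cite{illes}]
A linear representation $(f,\{a_j:j\in N\})$ of a game $(N,v)$ consists of weights $a_j\in\mathbb{N}=\{0,1,\dots\}$ and a function $f:\mathbb{N}\to\mathbb{Z}$ such that
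\[v(S)=f(a_S)\quad\text{for all }S\subseteq N,\qquad\text{where } a_S=\sum_{j\in S}a_j.\]
\end{defi}
The definition in \cite{illes} also asks for $f\ge0$, which we do not need. We call $f$ \emph{linear-time} if it can be evaluated at an $\ell$-bit argument in time $O(n+\ell)$. The space used and the length of the result are then $O(n+\ell)$ as well. In complexity bounds, a total weight $K=0$ is to be read as $1$.

\begin{ex}
A weighted voting game with quota $q\ge1$ has $f(k)=1$ for $k\ge q$ and $f(k)=0$ otherwise. A bankruptcy game with claims $a_j$ and assets $A\le a_N$ has $f(k)=\max\{0,A-a_N+k\}$.
\end{ex}

\section{Shapley value of a single player}
\subsection{Notations and the basic identity}
Let $y$ be an indeterminate, and put
\begin{equation}
H_i=\sum_{S\subseteq N_{-i}}y^{|S|}\,v'_i(S).
\label{eq:H}
\end{equation}
By Formula \eqref{eq:shapley}, replacing each $y^s$ in $H_i$ by $c_s=s!\,(n-1-s)!$ gives $n!\,Sh(i)$.

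Let $j\in T\subseteq N$, and let $g$ be any function from $\{0,\dots,a_T\}$ to $\mathbb{Z}[y]$. Pairing each $S\subseteq T\setminus\{j\}$ with $S\cup\{j\}$ gives
\begin{equation}
\sum_{S\subseteq T}y^{|S|}\,g(a_S)=\sum_{S\subseteq T\setminus\{j\}}y^{|S|}\,\big(g(a_S)+y\,g(a_S+a_j)\big).
\label{eq:remove}
\end{equation}
In words, the sum does not change if we remove player $j$ and replace $g(k)$ by $g(k)+y\,g(k+a_j)$.

\subsection{Algorithm and complexity}
Algorithm \ref{alg:one} applies this rule until no player is left.

\begin{alg}[H]
\begin{tabbing}
\hspace{2.5cm}\=\hspace{0.7cm}\=\kill
\> $T\leftarrow N_{-i}$\\[2pt]
\> \texttt{for} $k=0,1,\dots,a_T$\texttt{:}\quad $g[k]\leftarrow f(k+a_i)-f(k)$\\[2pt]
\> \texttt{for} $j\in N_{-i}$\texttt{:}\\[2pt]
\>\> $T\leftarrow T\setminus\{j\}$\\[2pt]
\>\> \texttt{for} $k=0,1,\dots,a_T$\texttt{:}\quad $g[k]\leftarrow g[k]+y\,g[k+a_j]$\\[2pt]
\> \texttt{return} $g[0]$
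\end{tabbing}
\caption{Calculation of $H_i$. Each cell holds the coefficients of a polynomial in $y$.}
\label{alg:one}
\end{alg}

\begin{thm}[{Ill\'es \cite[Theorem 4.2]{illes}}]
\label{thm:main}
Let $(f,\{a_j:j\in N\})$ be a linear representation of a game, with $f$ linear-time, and let $i$ be a player with $a_i\le2^n$. Then $Sh(i)$ can be calculated in $O(n^3K)$ time and $O(n^2K)$ space, where $K=a_{N_{-i}}$.
\end{thm}

\begin{proof}
We may assume $K\le4^n$. Otherwise \eqref{eq:shapley} has fewer than $\sqrt K$ terms, each costing $(\log K)^{O(1)}$, and can be summed directly in time and space $O(K)$. Thus each initial entry of $g$ takes $O(n)$ time and has $O(n)$ bits.

The sum $\sum_{S\subseteq T}y^{|S|}g[a_S]$ equals $H_i$ at the start. By \eqref{eq:remove} every pass preserves it, since a pass never reads a cell that it has already overwritten. At the end $T=\emptyset$, so $g[0]=H_i$.

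A pass raises the degree by at most one and at most doubles the largest absolute value of a coefficient. Hence every cell holds at most $n$ coefficients of $O(n)$ bits, and an update, which is a shift and an addition, takes $O(n^2)$ time. There are $K+1$ cells and $n-1$ passes, which gives the stated bounds.

Finally we replace each $y^s$ by $c_s$, using $c_0=(n-1)!$ and $c_s=c_{s-1}s/(n-s)$, and write the result over $n!$. This needs $O(n)$ additions, multiplications and divisions on $O(n\log n)$-bit integers, with all divisors below $n$. Each costs $O(n^2)$, so this last step takes $O(n^3)$ time and $O(n^2)$ space.
\end{proof}

\begin{rem}
\label{rem:school}
With school multiplication the last step takes $O(n^3\log n)$ time. This suffices when the weights are positive, because then $K\ge n-1$.
\end{rem}

\begin{rem}
The shortest earlier route to Theorem \ref{thm:main} that we know is the counting argument of \cite{mann,bhagat}, supplemented by bounds on bit lengths. It has four steps:
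\begin{enumerate}
\item derive a recursion for the number of coalitions of each size and weight, and bound its cost;
\item regroup Formula \eqref{eq:shapley} by weight, to express it through these numbers;
\item multiply the $n(K+1)$ counts by the marginal contributions, and bound the cost of doing so;
\item apply the coefficients $c_s$.
\end{enumerate}
In our proof, Formula \eqref{eq:remove} and the bound on its cost replace the first step, the fourth step is unchanged, and the second and third are absent. The proof in \cite{illes} has counterparts of all four steps, preceded by the beta integral and Owen's formula.
\end{rem}

\begin{ex}
\label{ex:one}
Take the bankruptcy game used in \cite{illes}, with claims $2,3,5,7$ and assets $9$, so that $f(k)=\max\{0,k-8\}$. Table \ref{tab:one} shows the whole run for the player with claim $7$. Since $(c_0,c_1,c_2,c_3)=(6,2,2,6)$, the Shapley value is $(2\cdot7+2\cdot17+6\cdot7)/24=15/4$.
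\end{ex}

\begin{table}[H]
\centering
\footnotesize
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{lccccccccccc}
\toprule
$k$&0&1&2&3&4&5&6&7&8&9&10\\
\midrule
start&0&0&1&2&3&4&5&6&7&7&7\\
$a_j=5$&$4y$&$5y$&$1+6y$&$2+7y$&$3+7y$&$4+7y$\\
$a_j=3$&$6y+7y^2$&$8y+7y^2$&$1+10y+7y^2$\\
$a_j=2$&$7y+17y^2+7y^3$\\
\bottomrule
\end{tabular}
\caption{The array $g$ of Example \ref{ex:one} after each removal.}
\label{tab:one}
\end{table}

\section{Shapley value of the whole game}
To treat all players together, we start from $f$ itself, make one pass for every player, and then undo the pass of the player whose value we want. In this section $K=a_N$. We set $f(k)=0$ for $k>K$, which does not change the game.

\subsection{Reversing one pass}
For $T\subseteq N$ and $k\in\mathbb{N}$ let
\[G_T(k)=\sum_{S\subseteq T}y^{|S|}f(k+a_S).\]
Then $G_\emptyset=f$, and $G_T(k)=0$ for $k>K$. The pairing behind \eqref{eq:remove} now reads
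\begin{equation}
G_{T\cup\{j\}}(k)=G_T(k)+y\,G_T(k+a_j)\qquad(j\notin T).
\label{eq:G}
\end{equation}
We invert this relation by a geometric series. Kakimura and Terai \cite[Lemma 7]{kakimura} use the same series on coalition counts in voting games, and related sums over tables of counts occur in Lyu and Peng \cite[Appendix B.9]{lyu}. Here the values of $f$ are already in the array, so the series gives $H_i$ itself.

\begin{lemma}
\label{lem:reverse}
For every player $i$, the polynomial $H_i$ is obtained by dropping the terms of degree at least $n$ from
\begin{equation}
\sum_{r=0}^{n-1}(-y)^r\Big(G_N\big((r+1)a_i\big)-G_N(ra_i)\Big).
\label{eq:reverse}
\end{equation}
\end{lemma}
\begin{proof}
Put $D_r=G_{N_{-i}}((r+1)a_i)-G_{N_{-i}}(ra_i)$. By \eqref{eq:G}, the term with index $r$ is $(-y)^r(D_r+yD_{r+1})$, so the sum telescopes to $D_0-(-y)^nD_n$. Here $D_0=H_i$, which has degree less than $n$.
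\end{proof}

\subsection{Algorithm and complexity}
\begin{thm}
\label{thm:all}
Let $(f,\{a_j:j\in N\})$ be a linear representation of a game, with $f$ linear-time. The Shapley values of all players can be calculated in $O(n^3K)$ time and $O(n^2K)$ working space, where $K=a_N$.
\end{thm}
\begin{proof}
If $K>4^n$, direct summation for all players takes time $\sqrt K(\log K)^{O(1)}=O(K)$. Otherwise we calculate $G_N(0),\dots,G_N(K)$ by $n$ passes of \eqref{eq:G}. As in Theorem \ref{thm:main}, every cell has $O(n^2)$ bits, so this takes $O(n^3K)$ time and $O(n^2K)$ space.

Players of equal weight have equal Shapley values, so it suffices to treat at most $\min\{n,K+1\}$ players. For each of them, one scan of the array, in time $O(n^2K)$, collects the cells that occur in \eqref{eq:reverse}. Then $O(n)$ shifts, additions and subtractions of polynomials give $H_i$, and the last step of Theorem \ref{thm:main} gives $Sh(i)$, in $O(n^3)$ time and $O(n^2)$ further space. The total time is $n\cdot O(n^2K)+(K+1)\cdot O(n^3)=O(n^3K)$.
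\end{proof}

\begin{rem}
\label{rem:all}
In \cite[Theorems 5.1--5.3]{illes} the bound $O(n^3K)$ requires coalition values bounded by a constant. The general bound there is $O(n^3K\log n)$, and it relies on the multiplication algorithm of Harvey and van der Hoeven \cite{harvey}. For positive weights, Theorem \ref{thm:all} needs only school arithmetic: there are at most $\sqrt{2K}$ distinct weights and $K\ge n$, so the last steps cost $O(\sqrt K\,n^3\log n)=O(n^3K)$ in total.
\end{rem}

\begin{ex}
In the game of Example \ref{ex:one} we have $K=17$ and
\[G_N(0)=7y^2+19y^3+9y^4,\qquad G_N(7)=13y+34y^2+9y^3,\qquad G_N(14)=6+17y.\]
For $a_i=7$ the terms of degree below $4$ in \eqref{eq:reverse} are $7y+17y^2+7y^3$, in agreement with Table \ref{tab:one}.
\end{ex}

\section{Summary and possible extensions}
The update $g(k)\leftarrow g(k)+y\,g(k+a_j)$ gives both the Shapley value of one player and that of the whole game. We close with two further uses of it and a comment on its limits. The proofs above do not depend on this section.

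\subsection{Optimizing the space}
Algorithm \ref{alg:one} can also be run with a number in place of $y$. Saving space by evaluating a polynomial instead of storing it is a known technique \cite{lokshtanov}. We use the evaluation points of Rader's Mersenne transform \cite{rader}, for which multiplication by $y$ is still a shift.

\begin{thm}
Under the assumptions of Theorem \ref{thm:main}, $Sh(i)$ can be calculated in $O(n^3K)$ time and $O(nK+n^2)$ space, where $K=a_{N_{-i}}$.
\end{thm}
\begin{proof}
Again we may assume $K\le4^n$. Write $H_i=\sum_{s<n}M_sy^s$, and let $B=2^{O(n)}$ be the largest absolute value of an initial entry of $g$, so that $|M_s|\le2^{n-1}B$. Find by trial the least prime $p\ge n$ for which $q=2^p-1$ exceeds $p\,2^nB$. There is a prime between $m$ and $2m$ for every $m>1$ (Bertrand's postulate), so $p=O(n)$.

For $t=0,\dots,p-1$, run Algorithm \ref{alg:one} modulo $q$ with $y=2^t$. A cell is now a $p$-bit word, and multiplication by $y$ rotates it. Each run takes $O(n^2K)$ time and reuses the same $O(nK)$ space. The $p$ results occupy $O(n^2)$ bits.

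Since $2^p\equiv1\pmod q$, exponents of $2$ can be read modulo $p$. For $0<|d|<p$ the numbers $td$ run through all residues modulo $p$, so $\sum_t2^{td}\equiv2^p-1\equiv0\pmod q$. Therefore
\[\sum_{t=0}^{p-1}2^{-ts}H_i(2^t)\equiv pM_s\pmod q\qquad(0\le s<n).\]
As $|pM_s|<q/2$, this determines all $M_s$ in $O(n^3)$ time and $O(n^2)$ space. We finish as in Theorem \ref{thm:main}.
\end{proof}

\subsection{Other game types}
Formula \eqref{eq:remove} remains true when sums of weights are replaced by maxima, with $\max\emptyset=0$. For a game $v(S)=f(\max_{j\in S}a_j)$, such as an airport game, we start from $g(k)=f(\max\{k,a_i\})-f(k)$ and use the update $g(k)\leftarrow g(k)+y\,g(\max\{k,a_j\})$. Only the at most $n+1$ cells indexed by $0$ and the weights are needed. If $f$ is linear-time and the weights have $O(n)$ bits, one Shapley value thus takes $O(n^4)$ time. This is the bound stated for airport games in \cite[Section 6.2]{illes}.

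\subsection{Limitations}
For one player, our running time has the same order as that of \cite{illes} and of the counting argument, and we do not claim that it is optimal. For voting games with quota $q$, Uno \cite{uno} already obtained all Shapley values in $O(n^2q)$ arithmetic operations, and Kakimura and Terai \cite{kakimura} need only $O(nq\log q)$ by using fast operations on power series.

\end{document}
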